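# Mesh-independent local superlinear convergence of RASPEN for p-Laplace type problems with removable critical sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** RASPEN applies Newton's method to the fixed point equation of a nonlinear Schwarz iteration. Its iterates are determined by their values on the skeleton of the decomposition, yet its local theory asks for a smooth, nondegenerate problem in the whole volume. We show that nondegeneracy may fail on a small set off the skeleton. We consider scalar equations of $p$-Laplace type, $1<p<\infty$, discretized by linear elements on quasi-uniform meshes. The domain and the subdomains are fixed convex polytopes, the weights are smooth near the skeleton, and the local solves are exact. Suppose that the set where the gradient of the solution vanishes or is irregular avoids the skeleton and is removable for the linearized energy. (A finite set in the plane is removable whenever the gradient is bounded.) Then any prescribed contraction factor holds on a ball, in a Hölder norm near the skeleton, whose radius is the same for all sufficiently small mesh sizes $h$ and regularization parameters, zero regularization included. For $C^{1,\gamma}$ solutions of the $p$-Laplace equation with finitely many critical points of power type, $O(\log\log(1/h))$ steps reach an accuracy of any power of $h$. In contrast, for $p\ne2$, unregularized Newton has no such ball around a solution with an interior critical point at which the source is continuous and nonzero.

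**Key-words:** Newton, nonlinear preconditioner, restricted additive Schwarz, $p$-Laplacian, mesh independence

## 1. Introduction.

Newton's method is fast when the linearized problem is well posed and varies slowly near the solution. Power-law models of flow and deformation violate this requirement. For the $p$-Laplacian, the linearized coefficient has size $|\nabla u|^{p-2}$, so it vanishes or blows up wherever $\nabla u=0$. Such points cannot be avoided, since every solution with zero boundary values has an interior extremum. In practice the law is regularized, and for $p<2$ the number of Newton steps is still observed to grow under mesh refinement [6].

Nonlinear preconditioning is meant to confine difficulties of this kind to subdomain solves. Left preconditioning by a Schwarz method began with ASPIN [4]. Its restricted version with exact Jacobian is RASPEN [10], and SRASPEN [5] computes the same iterates on the skeleton alone. There are global convergence results for Jacobi preconditioning of concave diagonal nonlinearities [3], while Schwarz preconditioned iterations can cycle in general [18].

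The starting point of this paper is the analysis of Ettaouchi, Giraud, Kruse and Tardieu [12], who bound the RASPEN error in the volume by the previous error on the skeleton. They work on a fixed mesh with a differentiable iteration map, and they point out that their bounds do not establish an advantage over Newton's method. Their result suggests where to look for one. If only the skeleton matters for the iteration, a degeneracy away from the skeleton might not matter for its convergence.

For the $p$-Laplacian, relaxed Kačanov schemes converge linearly for fixed relaxation parameters [2, 9], and additive Schwarz methods have asymptotically linear convergence [16]. Barrier methods have polynomial complexity [17]. The lifted Newton method of [6] is locally quadratic for a fixed mesh and a fixed positive regularization. We know of no superlinear estimate that is uniform in both parameters at a solution with critical points.

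We prove such an estimate for RASPEN. The setting is that of scalar equations, linear elements on quasi-uniform meshes, a fixed decomposition into convex polytopes, weights that are smooth near the skeleton, and exact local solves. Let $Z$ be a compact set outside which the gradient of the solution is locally Hölder continuous and nonzero. If $Z$ avoids the skeleton and is removable (Definition 3.1), then the contraction factor tends to zero with the skeleton error, the mesh size and the regularization parameter. No relation between these three quantities is required. This is mesh-independent superlinear convergence in the sense used in [15]. For the $p$-Laplacian with critical points of power type, the factor is bounded by a power of their sum.

The proof never controls the linearized coefficients near $Z$. We show that they converge away from $Z$, and that their values near $Z$ have a vanishing influence on the skeleton. The first step adapts the blow-up method of partial regularity [13], combined with ideas from [1, 22]. Campanato estimates for finite elements go back to [11]. The second step is related to the fact that a small inclusion has a small effect whatever its conductivity [19].

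Section 2 describes the problem and the method. Section 3 contains the convergence analysis. Section 4 verifies the hypotheses on test models and shows how unpreconditioned Newton fails on them.

## 2. Nonlinear Schwarz Method for Degenerate Problems.

### 2.1. Model Problem.

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded open convex polytope. Let $1<p<\infty$, $f\in L^\infty(\Omega)$ and $g\in C^2(\bar\Omega)$. We denote by $u^*\in W^{1,p}(\Omega)$ the weak solution of

$$-\operatorname{div}a_0(x,\nabla u^*)=f\ \text{ in }\Omega,\qquad u^*=g\ \text{ on }\partial\Omega. \tag{2.1}$$

To allow regularization, $a_0$ belongs to a family $(a_\varepsilon)_{0\le\varepsilon\le1}$ with the following properties.

- **(A1)** $a_\varepsilon(x,0)=0$, and $a_\varepsilon(x,\xi)$ is continuous on $[0,1]\times\bar\Omega\times\mathbb R^d$. Its derivatives in $(x,\xi)$ up to order two are jointly continuous for $\xi\neq0$.
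- **(A2)** For $\xi\ne0$, the matrix $a_\varepsilon'=\partial_\xi a_\varepsilon$ is symmetric, with eigenvalues between $\nu(\kappa_\varepsilon+|\xi|)^{p-2}$ and $\nu^{-1}(\kappa_\varepsilon+|\xi|)^{p-2}$. Here $\nu>0$ is fixed and $\kappa_\varepsilon\in[0,1]$.

The main example is the $p$-Laplace family

$$a_\varepsilon(\xi)=(\varepsilon^2+|\xi|^2)^{(p-2)/2}\xi,\qquad\kappa_\varepsilon=\varepsilon. \tag{2.2}$$

Put $Q_\xi(\eta)=(\kappa_\varepsilon+|\xi|+|\eta|)^{p-2}|\eta|^2$. Integrating (A2) along a segment gives the standard inequalities [8]

$$\big(a_\varepsilon(x,\xi+\eta)-a_\varepsilon(x,\xi)\big)\cdot\eta\ge C^{-1}Q_\xi(\eta),\qquad |a_\varepsilon(x,\xi+\eta)-a_\varepsilon(x,\xi)|\,|\eta|\le CQ_\xi(\eta). \tag{2.3}$$

Distinguishing $t'\le\delta t$ from $t'>\delta t$ gives Young's inequality, uniformly in $s\ge0$:

$$(s+t)^{p-2}t\,t'\le\delta(s+t)^{p-2}t^2+C_\delta(s+t')^{p-2}t'^2. \tag{2.4}$$

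We also have, by Hölder's inequality when $p<2$,

$$\|\nabla v\|_{L^p}^{\max(p,2)}\le C\int Q_{\nabla w}(\nabla v), \tag{2.5}$$

as long as $\|\nabla w\|_{L^p}$ and the integral stay bounded.

Let $V_h$ be the space of continuous piecewise affine functions on a quasi-uniform simplicial mesh with maximal diameter $h$. Let $I_h$ be the nodal interpolant. The subsets $V_h^0$ and $V_h^g$ consist of the functions with boundary values $0$ and $I_hg$. The discrete solution $u_h^*\in V_h^g$, whose dependence on $\varepsilon$ is left implicit, satisfies

$$\int_\Omega a_\varepsilon(x,\nabla u_h^*)\cdot\nabla\phi=\int_\Omega f\phi\qquad\forall\phi\in V_h^0. \tag{2.6}$$

It exists, is unique, and is bounded in $W^{1,p}$ by strict monotonicity and coercivity. Testing (2.1) and (2.6) with $u_h^*-v$ gives

$$\int_\Omega Q_{\nabla v}(\nabla u_h^*-\nabla v)\le C\|a_0(x,\nabla u^*)-a_\varepsilon(x,\nabla v)\|_{L^{p/(p-1)}} \tag{2.7}$$

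for $v\in V_h^g$ bounded in $W^{1,p}$. Choosing $v\to u^*$ shows that $u_h^*\to u^*$ in $W^{1,p}$ as $h,\varepsilon\to0$.

### 2.2. Subdomains and Skeleton.

Fix open convex polytopes $\Omega_1,\dots,\Omega_N\subsetneq\Omega$ that are resolved by the meshes. The artificial boundaries and the skeleton are

$$\Gamma_i=\overline{\partial\Omega_i\cap\Omega},\qquad\Gamma=\bigcup_i\Gamma_i .$$

The sets $\bar\Omega_i\setminus\Gamma_i$ are relatively open in $\bar\Omega$, and we assume that they cover it. Fix weights $\chi_i\ge0$ with $\sum_i\chi_i=1$ and $\operatorname{supp}\chi_i\subset\bar\Omega_i\setminus\Gamma_i$, of class $C^2$ in a neighborhood of $\Gamma$.

Smooth partitions of unity always qualify. The Boolean weights of [10, 12] qualify when the interfaces of the nonoverlapping partition do not meet $\Gamma$, as for strips.

### 2.3. The RASPEN Iteration.

For $u\in V_h^g$, let $w_i(u)\in V_h(\Omega_i)$ equal $u$ on $\partial\Omega_i$ and satisfy the equation in (2.6) for all $\phi\in V_h^0(\Omega_i)$. The Schwarz map and the preconditioned function are

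$$\mathcal S(u)=\sum_iI_h(\chi_iw_i(u)),\qquad\mathcal F(u)=u-\mathcal S(u).$$

Let $B$ be a bounded, uniformly positive definite symmetric matrix field on $\Omega_i$. For $v\in V_h^0$, let $H_i^Bv$ minimize $\int_{\Omega_i}B\nabla q\cdot\nabla q$ among the $q\in V_h(\Omega_i)$ equal to $v$ on $\partial\Omega_i$.

The tangent field is $A_i=a_\varepsilon'(x,\nabla w_i(u))$. On elements where $\nabla w_i(u)=0$, we allow any field of the type just described. Set

$$J(u)v=\sum_iI_h(\chi_iH_i^{A_i}v),\qquad\Phi(u)=u-(I-J(u))^{-1}\mathcal F(u).$$

When no element gradient vanishes, $I-J(u)=d\mathcal F(u)$. Thus $u^{(k+1)}=\Phi(u^{(k)})$ is the undamped RASPEN iteration.

Write $e=u-u_h^*$ and $e_i=w_i(u)-u_h^*$. The secant field is

$$\bar A_i=\int_0^1a_\varepsilon'(x,\nabla u_h^*+s\nabla e_i)\,ds,$$

replaced by the identity where both gradients vanish. The integral converges because $p>1$. Subtracting the local equations gives $e_i=H_i^{\bar A_i}e$. If $\bar J$ is defined like $J$ with $\bar A_i$ in place of $A_i$, then $\mathcal F(u)=(I-\bar J)e$, and

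$$\Phi(u)-u_h^*=(I-J)^{-1}(\bar J-J)e. \tag{2.8}$$

The right-hand side depends only on $e|_\Gamma$, as in [12, Theorem 3.4].

## 3. Convergence Analysis.

We assume that there is a compact set $Z\subset\bar\Omega$ such that:

- **(H1)** $u^*\in C^{1,\gamma}_{\rm loc}(\bar\Omega\setminus Z)$ for some $\gamma>0$, and $\nabla u^*\neq0$ on $\bar\Omega\setminus Z$;
- **(H2)** $Z\cap\Gamma=\emptyset$;
- **(H3)** $Z$ is removable in the following sense.

Put $A^*=a_0'(x,\nabla u^*)$ on $\bar\Omega\setminus Z$. Let $\mathcal H_i$ be the space of functions $v\in H^1_{\rm loc}(\bar\Omega_i\setminus Z)$ that vanish on $\partial\Omega_i\setminus Z$ and have finite *energy* $\int_{\Omega_i\setminus Z}A^*\nabla v\cdot\nabla v$. Let

$$\mathcal T_i=\{\phi\in H_0^1(\Omega_i):\ \nabla\phi=0\text{ in a neighborhood of }Z\}.$$

**DEFINITION 3.1.** *The set $Z$ is removable if, for every $i$, the set $\Omega_i\setminus Z$ is connected and $\mathcal T_i$ is dense in $\mathcal H_i$ for the energy.*

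**Exponents.** Two nonparallel facets of one of the polytopes $\Omega,\Omega_i$ define a wedge. Its image under $A^{-1/2}$, where $A$ is symmetric positive definite with condition number at most $\nu^{-2}$, has opening less than $\pi$. By compactness, all these openings are at most some $\omega_0<\pi$. Put $\alpha_0=\min(1,\pi/\omega_0-1)$. We decrease $\gamma$ if necessary and fix

$$0<\beta<\gamma<\alpha_0 .$$

**Norms.** On element faces, a discrete gradient is given its value from one adjacent element. Define

$$\|G\|_{\alpha,O}=\sup_O|G|+\sup_{x,y\in O}\frac{|G(x)-G(y)|}{(|x-y|+h)^\alpha},\qquad\|v\|_{1,\alpha,O}=\sup_O|v|+\|\nabla v\|_{\alpha,O}.$$

Fix a relatively open neighborhood $U$ of $\Gamma$ in $\bar\Omega$ such that $\bar U\cap Z=\emptyset$ and the weights are $C^2$ near $\bar U$. The skeleton error is measured by the seminorm

$$\|v\|_\Gamma=\|v\|_{1,\beta,U}.$$

For $\zeta\in C^2$ and $v\in V_h$, interpolation on each element gives

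$$\nabla I_h(\zeta v)=\zeta\nabla v+v\nabla\zeta+O\big(h(|v|+|\nabla v|)\big). \tag{3.1}$$

Fix a smooth $\zeta_\Gamma$ equal to one on $\Gamma$ and compactly supported in $U$, and put $Ev=I_h(\zeta_\Gamma v)$. If $v\in V_h^0$, then $Ev=v$ on every $\partial\Omega_i$. Let $O_i=\bar\Omega_i\setminus(Z\cup\Gamma_i)$, and let $U_i\Subset O_i$ be a neighborhood of $\bar U\cap\operatorname{supp}\chi_i$. For small $h$, the function $Ev$ is supported in $U$, and (3.1) yields

$$\|Ev\|_{1,\beta,\Omega}\le C\|v\|_\Gamma,\qquad\|I_h(\chi_iv)\|_\Gamma\le C\|v\|_{1,\beta,U_i}. \tag{3.2}$$

Write $\langle G\rangle_O$ for the mean of $G$ over $O$. On any of our polytopes $D$,

$$|G(x)|\le|\langle G\rangle_{D\cap B_\rho(x)}|+(\rho+h)^\alpha\|G\|_{\alpha,D\cap B_\rho(x)},\qquad\|G\|_\beta\le3(\sup|G|)^{1-\beta/\gamma}\|G\|_\gamma^{\beta/\gamma}. \tag{3.3}$$

Most arguments below concern sequences with $h\to0$. We suppress the index, and assertions are meant for large indices. We will use the implication

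$$\|\nabla v\|_\gamma\text{ locally bounded and }v\to0\text{ in }L^1_{\rm loc}\quad\Longrightarrow\quad\|v\|_{1,\beta}\to0\text{ locally}. \tag{3.4}$$

Indeed, $\nabla v$ is then locally bounded and tends weakly to zero. Its means over balls of a fixed radius tend to zero locally uniformly in the center, and (3.3) applies.

### 3.1. Removable sets.

We begin with three criteria for (H3).

**LEMMA 3.2.** *Under (H1), $Z$ is removable in each of the following cases:*

1. *$A^*$ is bounded and $Z$ has zero $H^1$-capacity;*
2. *$d=2$, $Z$ is finite and $(A^*)^{-1}$ is bounded;*
3. *$Z$ is finite and, near each $z\in Z$, $|A^*(x)|$ is comparable to a power of $|x-z|$.*

*In particular, if $\nabla u^*$ is bounded, then sets of zero capacity are removable for $p\ge2$, and finite sets in the plane are removable for every $p$.*

*Proof.* Finite sets and compact sets of zero capacity do not disconnect a domain. Let $v\in\mathcal H_i$.

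In case 1, truncation allows us to assume that $v$ is bounded. Take cutoffs $0\le\zeta_n\le1$, equal to one near $Z$, that tend to zero in $H^1$ and almost everywhere. Then $(1-\zeta_n)v\in\mathcal T_i$. The energy of $\zeta_nv$ is at most

$$2\int\zeta_n^2A^*\nabla v\cdot\nabla v+C\int|\nabla\zeta_n|^2\longrightarrow0 .$$

In case 2, $\nabla v\in L^2$. Hence, for $z\in Z\cap\bar\Omega_i$, the quantity $\rho\int_{\Omega_i\cap\partial B_\rho(z)}|\nabla v|^2$ tends to zero along a sequence of radii. On these circles or arcs, $v$ takes its values in intervals $I_z$ whose lengths tend to zero. We may choose the radii so that $0\in I_z$ when $z\in\partial\Omega_i$.

Put $I=\bigcup_zI_z$ and $T(s)=\int_0^s\mathbf 1_{\mathbb R\setminus I}$. The function $T(v)$ is constant on each arc. Extending it by that constant into the corresponding disc gives an element of $\mathcal T_i$. The energy of its difference from $v$ is at most the energy of $v$ on the discs and on $\{v\in I\}$. The first part tends to zero. So does the second, because $\nabla v=0$ almost everywhere on level sets, so that the image of the energy measure under $v$ is finite and has no atoms.

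In case 3, consider

$$\mathcal A_\rho=\Omega_i\cap\{\rho/2<|x-z|<4\rho\}.$$

For small $\rho$, these sets are dilates of one Lipschitz domain, and $A^*$ is comparable on each of them to a multiple of the identity. Put $c_\rho=\langle v\rangle_{\mathcal A_\rho}$ if $z\in\Omega_i$, and $c_\rho=0$ if $z\in\partial\Omega_i$. Let $\zeta_\rho$ be a standard cutoff, equal to one on $B_\rho(z)$ and supported in $B_{2\rho}(z)$. By the Poincaré or Friedrichs inequality, the energy of $\zeta_\rho(v-c_\rho)$ is at most $C$ times that of $v$ in $B_{4\rho}(z)$, and so tends to zero. Subtracting these functions from $v$ gives an element of $\mathcal T_i$. □

### 3.2. Regularity of the local solutions.

Convergence in $W^{1,p}$ does not prevent a discrete gradient from vanishing along a thin chain of elements. The tangent problem would see such a chain as a crack or a perfect conductor. The next lemma rules this out away from $Z$. It uses the convex function

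$$\Psi(t)=\int_0^t(1+s)^{p-2}s\,ds,$$

which is comparable to $(1+t)^{p-2}t^2$.

**LEMMA 3.3.** *Let $D$ be $\Omega$ or one of the $\Omega_i$. Let $0<\alpha<\alpha_0$ and $L\ge1$. There are $\tau,C>0$ with the following property.*

*Let $x_0\in\bar D$, $R\le1$ and $D_R=D\cap B_R(x_0)$. Let $b(x,\xi)$ be measurable in $x$ and continuous in $\xi$. For $x,y\in D_R$, $|\xi|,|\xi'|\le1/L$ and $\eta\in\mathbb R^d$, assume that $b'=\partial_\xi b(x,\xi)$ exists and is symmetric with condition number at most $\nu^{-2}$, and that*

$$(b(x,\xi+\eta)-b(x,\xi))\cdot\eta\ge L^{-1}\Psi(|\eta|),\qquad|b(x,\xi+\eta)-b(x,\xi)|\le L\Psi'(|\eta|), \tag{3.5}$$

$$|b(x,\xi)-b(y,\xi)|+|b'(x,\xi)-b'(y,\xi')|\le L\Big(\frac{|x-y|+h}R\Big)^\alpha+L|\xi-\xi'|. \tag{3.6}$$

*Let $v\in V_h(D)$ vanish on $\partial D\cap B_R(x_0)$ and satisfy $\int b(x,\nabla v)\cdot\nabla\phi=0$ for all $\phi\in V_h^0(D)$ supported in $B_R(x_0)$. If $h\le\tau R$ and $\langle\Psi(|\nabla v|)\rangle_{D_R}\le\tau$, then for $x,y\in D_{R/4}$,*

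$$|\nabla v(x)-\nabla v(y)|\le C\Big(\frac{|x-y|+h}R\Big)^\alpha,\qquad|\nabla v(x)|\le C\langle|\nabla v|\rangle_{D_R}^{\alpha/(d+\alpha)}+C\Big(\frac hR\Big)^\alpha. \tag{3.7}$$

*Proof.* For $x\in D_{R/2}$ and an integer $K$, define

$$\rho_j=2^{-j-1}R,\quad\lambda_j=K2^{-\alpha j},\quad\xi_j=\langle\nabla v\rangle_{D\cap B_{\rho_j}(x)},\quad X_j=\langle\Psi(|\nabla v-\xi_j|)\rangle_{D\cap B_{\rho_j}(x)}.$$

If $X_j\le\lambda_j^2\le1$, Jensen's inequality gives

$$\langle|\nabla v-\xi_j|\rangle_{D\cap B_{\rho_j}(x)}+|\xi_{j+1}-\xi_j|\le C\lambda_j. \tag{3.8}$$

*Claim.* For all sufficiently large $K$, independently of $x_0,R,b,v,h$ and $x$, the conditions

$$j\ge2K,\qquad\rho_j\ge Kh,\qquad|\xi_{j-1}|\le\frac1{2L},\qquad X_l\le\lambda_l^2\quad(K\le l<j)$$

imply $X_j\le\lambda_j^2$.

Suppose that there are counterexamples with $K\to\infty$. We pass to subsequences freely. With $\rho=\rho_j$ and $\lambda=\lambda_j$, the quantities $\rho$, $\lambda$ and $h/\rho$ tend to zero.

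*Step 1: rescaling.* We may assume that $x$ converges, and that its distance to each facet hyperplane, divided by $\rho$, is either bounded or tends to infinity. The hyperplanes of the first kind all contain the limit of $x$. Let $x'$ be the projection of $x$ onto their intersection, with $x'=x$ if there are none. Then $|x-x'|\le C\rho$.

On every fixed ball, $(D-x')/\rho$ eventually coincides with a fixed convex cone $\mathcal C$. This cone is the whole space, a half-space, or a subset of one of the wedges used to define $\omega_0$.

Put

$$\Psi_\lambda(t)=\lambda^{-2}\Psi(\lambda t),\qquad\tilde v(y)=\frac{(v-\ell)(x'+\rho y)}{\lambda\rho},$$

where $\ell$ is the affine function with gradient $\xi_{j-1}$ for which $\tilde v$ has mean zero on $\mathcal C\cap B_1$. The bounds on the larger balls and (3.8) give

$$\limsup\,\langle\Psi_\lambda(|\nabla\tilde v|)\rangle_{\mathcal C\cap B_s}\le Cs^{2\alpha}\qquad(s\ge1). \tag{3.9}$$

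Let $p_0=\min(p,2)$. Since $\Psi_\lambda(t)\ge t^{p_0}/C$ for $t\ge1$, the functions $\tilde v$ are bounded in $W^{1,p_0}(\mathcal C\cap B_s)$ for each $s$.

On $\partial\mathcal C$, $\tilde v$ is the restriction of an affine function, and it is bounded in $L^1(\partial\mathcal C\cap B_1)$ by the trace theorem. By finite dimensionality, a bounded sequence of affine functions has the same restrictions. We subtract this sequence from $\tilde v$ and change $\ell$ accordingly. Now $\tilde v=0$ on $\partial\mathcal C$, (3.9) still holds, and $\xi:=\nabla\ell=\xi_{j-1}+O(\lambda)$.

For rescaled discrete test functions, the equation reads

$$\int\tilde b(y,\nabla\tilde v)\cdot\nabla\phi=\int G\cdot\nabla\phi, \tag{3.10}$$

where

$$\tilde b(y,\eta)=\frac{b(x'+\rho y,\xi+\lambda\eta)-b(x'+\rho y,\xi)}\lambda,\qquad G(y)=\frac{b(x,\xi)-b(x'+\rho y,\xi)}\lambda .$$

By (3.6), $|G|\le C_s/K$ on $B_s$. Also $\tilde b(y,\eta)\to A\eta$ locally uniformly, where $A=\lim b'(x,\xi)$ is positive definite with condition number at most $\nu^{-2}$. By (3.5),

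$$\tilde b(y,\eta)\cdot\eta\ge L^{-1}\Psi_\lambda(|\eta|),\qquad|\tilde b(y,\eta)|\le L\Psi_\lambda'(|\eta|).$$

*Step 2: the limit is affine.* Let $v_\infty$ be the weak limit of $\tilde v$. It vanishes on $\partial\mathcal C$. If $p\ge2$, then $\Psi_\lambda(t)\ge t^2/2$. If $p<2$, then $\Psi_\lambda(t)$ increases to $t^2/2$ as $\lambda\downarrow0$. In both cases, lower semicontinuity in (3.9) gives

$$\langle|\nabla v_\infty|^2\rangle_{\mathcal C\cap B_s}\le Cs^{2\alpha}.$$

For $M\ge1$, the integral of $|\tilde b(y,\nabla\tilde v)|+|\nabla\tilde v|$ over $B_s\cap\{|\nabla\tilde v|>M\}$ is at most $C_sM^{1-p_0}$. Therefore $\tilde b(y,\nabla\tilde v)-A\nabla\tilde v\to0$ in $L^1_{\rm loc}$. Testing (3.10) with interpolants of smooth functions gives $\operatorname{div}(A\nabla v_\infty)=0$.

After the change of variables $A^{-1/2}$, expand $v_\infty$ in Dirichlet eigenfunctions of the spherical section of the cone. Each term is a homogeneous harmonic function, and the growth bound excludes degrees above $1+\alpha$. In the whole space or a half-space, the degrees are integers, so $v_\infty$ is affine. In the remaining case, domain monotonicity shows that all degrees are at least $\pi/\omega_0>1+\alpha$, so $v_\infty=0$. Absorbing $v_\infty$ into $\ell$ as in Step 1, we may assume that $v_\infty=0$.

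*Step 3: strong convergence.* On a convex set, Poincaré's inequality holds for $\Psi_\lambda$ uniformly in $\lambda$, by [14, Lemma 7.16] and Jensen's inequality. Together with (2.4), this bounds $\Psi_\lambda(|\tilde v|)$ in $W^{1,1}(\mathcal C\cap B_s)$. These functions tend to zero almost everywhere, and hence in $L^1$ by compactness.

Let $\zeta\ge0$ be a fixed cutoff, and let $\phi$ be the interpolant of $\zeta\tilde v$. By (3.1),

$$\nabla\phi=\zeta\nabla\tilde v+Y,\qquad|Y|\le C\big(|\tilde v|+(h/\rho)|\nabla\tilde v|\big).$$

Thus $\int\Psi_\lambda(|Y|)\to0$. Equations (3.10), (3.9) and (2.4) give, for every $\delta>0$,

$$\int\zeta\,\Psi_\lambda(|\nabla\tilde v|)\le C\delta+C_\delta\int\Psi_\lambda(|Y|)+o(1).$$

The left-hand side therefore tends to zero. It follows that $X_j/\lambda_j^2\to0$, a contradiction. This proves the claim.

*Step 4: iteration.* Fix $K$ so large that the claim holds, $\lambda_K\le1$, and $C\sum_{l\ge K}\lambda_l\le1/(4L)$ with the constant of (3.8). Choose $\tau$ so small that $\rho_{2K}\ge Kh$, $|\xi_K|\le1/(4L)$, and $X_l\le\lambda_l^2$ for $K\le l<2K$. By induction and (3.8), $X_j\le\lambda_j^2$ up to the last index $j_*$ with $\rho_{j_*}\ge Kh$.

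The element containing $x$ occupies a fixed fraction of $D\cap B_{\rho_{j_*}}(x)$, and $\nabla v$ is constant on it. Hence (3.8) gives

$$|\nabla v(x)-\xi_j(x)|\le C2^{-\alpha j}\qquad(K\le j\le j_*).$$

In particular, $\nabla v$ is bounded on $D_{R/2}$. If $|x-y|\le\rho_{j+1}$ and $K\le j<j_*$, then (3.8) also gives $|\xi_{j+1}(y)-\xi_j(x)|\le C2^{-\alpha j}$. Taking the largest such $j$, or using boundedness if there is none, proves the first estimate of (3.7) on $D_{R/2}$. The second follows by averaging over a ball of radius $\frac R4\langle|\nabla v|\rangle_{D_R}^{1/(d+\alpha)}$. □

The lemma applies with $p=2$ to $b(x,\xi)=B(x)\xi$, when $B$ is symmetric, uniformly elliptic, bounded in $\|\cdot\|_\gamma$, and has condition number at most $\nu^{-2}$. By homogeneity,

$$\|\nabla v\|_{\gamma,D_{R/4}}\le C_R\|\nabla v\|_{L^2(D_R)}. \tag{3.11}$$

We now apply it to the nonlinear problems.

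**LEMMA 3.4.** *Assume (H1) and (H2), and consider a sequence with $h,\varepsilon\to0$ and $u\in V_h^g$.*

*(a) Locally on $\bar\Omega\setminus Z$, $\|\nabla u_h^*\|_\gamma$ is bounded and $\|u_h^*-I_hu^*\|_{1,\beta}\to0$.*

*(b) If $\|e\|_\Gamma\to0$, then*

$$\int_{\Omega_i}Q_{\nabla u_h^*}(\nabla e_i)\le C\|e\|_\Gamma^2. \tag{3.12}$$

*Moreover, locally on $\bar\Omega_i\setminus Z$, $\nabla e_i\to0$ uniformly and $\|\nabla e_i\|_\beta$ is bounded. Locally on $O_i$, $\|\nabla e_i\|_\gamma$ is bounded.*

*(c) If $\|\nabla e\|_{L^p(\Omega)}\to0$, then $\|\mathcal S(u)-u_h^*\|_\Gamma\to0$.*

*Proof.* The Newtonian potential of $f$ provides $F\in C^{0,\gamma}(\bar\Omega)^d$ with $-\operatorname{div}F=f$. Let $w$ solve the discrete equation in $D$, and let $x_0\in\bar D\setminus Z$. Suppose that a discrete function $\hat w$ has the following properties near $x_0$:

- $\hat w=w$ on $\partial D$;
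- $\|\nabla\hat w\|_\alpha$ is bounded for an $\alpha\in\{\beta,\gamma\}$, and $\nabla\hat w\to\nabla u^*$ uniformly;
- $\int\Psi(|\nabla(w-\hat w)|)\to0$.

Since $\nabla u^*(x_0)\ne0$, the function

$$b(x,\xi)=a_\varepsilon(x,\nabla\hat w(x)+\xi)-F(x)$$

satisfies the hypotheses of Lemma 3.3 with fixed $R$ and $L$, by (A1), (A2) and (2.3). Consequently, near $x_0$, $\nabla(w-\hat w)$ is bounded in $\|\cdot\|_\alpha$ and tends uniformly to zero.

For (a), take $w=u_h^*$, $\alpha=\gamma$ and $\hat w=I_hu^*$ near $x_0$. Then use (3.4).

Next, let $\hat e\in V_h(\Omega_i)$ equal $e$ on $\partial\Omega_i$. Test the difference of the equations for $w_i(u)$ and $u_h^*$ with $e_i-\hat e$. By (2.3) and (2.4),

$$\int_{\Omega_i}Q_{\nabla u_h^*}(\nabla e_i)\le C\int_{\Omega_i}Q_{\nabla u_h^*}(\nabla\hat e). \tag{3.13}$$

By (a), $Q_{\nabla u_h^*}(\eta)$ is comparable to $\Psi(|\eta|)$ locally off $Z$. The choice $\hat e=Ee$ therefore proves (3.12). The remaining assertions of (b) follow from the first paragraph with $w=w_i(u)$. On $O_i$, take $\hat w=u_h^*$ and $\alpha=\gamma$. At points of $\Gamma_i$, take $\hat w=u_h^*+Ee$ and $\alpha=\beta$.

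For (c), take $\hat e=e$. The right-hand side of (3.13) tends to zero. By (2.5) and the Friedrichs inequality for $e_i-e$, we obtain $e_i\to0$ in $W^{1,p}(\Omega_i)$. As before, $\|\nabla e_i\|_\gamma$ is locally bounded on $O_i$. Since $\mathcal S(u)-u_h^*=\sum_iI_h(\chi_ie_i)$, the result follows from (3.4) and (3.2). □

### 3.3. Convergence of RASPEN.

Call a sequence of fields $B$ on $\Omega_i$, with $h\to0$, *admissible* if:

- $B\to A^*$ locally uniformly on $\bar\Omega_i\setminus Z$;
- locally on $O_i$, $\|B\|_\gamma$ is bounded and $B$ has condition number at most $\nu^{-2}$.

No uniform bound is required near $Z$. By Lemma 3.4, both $A_i$ and $\bar A_i$ are admissible whenever $h+\varepsilon+\|e\|_\Gamma\to0$. The next lemma shows that all admissible sequences lead to the same limit problem.

**LEMMA 3.5.** *Assume (H1)–(H3). Let $B$ be admissible, and let $v\in V_h^0$ satisfy $\|v\|_\Gamma\le1$ and $Ev\to\hat v$ uniformly. Then $q=H_i^Bv$ is locally bounded in $\|\cdot\|_{1,\gamma}$ on $O_i$. It converges there, locally uniformly, to the unique function $q_i^*$ such that*

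$$q_i^*-\hat v\in\mathcal H_i,\qquad\int_{\Omega_i\setminus Z}A^*\nabla q_i^*\cdot\nabla\phi=0\quad\forall\phi\in\mathcal H_i. \tag{3.14}$$

*Proof.* The function $\hat v$ is Lipschitz and supported in $\bar U$, so it has finite energy. Since $Ev$ is supported away from $Z$, minimality gives

$$\int_{\Omega_i}B\nabla q\cdot\nabla q\le\int_{\Omega_i}B\nabla Ev\cdot\nabla Ev\le C. \tag{3.15}$$

Thus $\nabla q$ is locally bounded in $L^2$ on $\bar\Omega_i\setminus Z$. This set is connected, and $q-Ev$ vanishes on $\partial\Omega_i$. The Poincaré inequality along finite chains of balls starting at $\Gamma_i$ therefore bounds $q$ in $H^1_{\rm loc}(\bar\Omega_i\setminus Z)$. Estimate (3.11) gives the stronger bound on $O_i$.

Let $q^*$ be a local weak limit of a subsequence. Lower semicontinuity on compact sets and (3.15) show that $q^*-\hat v\in\mathcal H_i$.

For $\phi\in\mathcal T_i$, let $\phi_h\in V_h^0(\Omega_i)$ be its Scott–Zhang interpolant [21]. Then $\phi_h\to\phi$ in $H^1$. Since the interpolant is local and preserves constants, $\nabla\phi_h$ vanishes on a fixed neighborhood of $Z$. We can therefore pass to the limit in $\int B\nabla q\cdot\nabla\phi_h=0$. This gives (3.14) on $\mathcal T_i$, and on $\mathcal H_i$ by (H3).

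The difference of two solutions of (3.14) has zero energy and zero boundary values. It vanishes by connectedness. Hence the whole sequence converges. □

We can now invert the Jacobian. The argument uses the maximum principle only for the limit problem.

**LEMMA 3.6.** *Assume (H1)–(H3). There are $r,C>0$ such that, if $h,\varepsilon,\|e\|_\Gamma\le r$, then $I-J(u)$ is invertible on $V_h^0$ and*

$$\|v\|_\Gamma\le C\|(I-J(u))v\|_\Gamma\qquad\forall v\in V_h^0. \tag{3.16}$$

*Proof.* If (3.16) fails, there is a sequence with

$$h+\varepsilon+\|e\|_\Gamma\to0,\qquad\|v\|_\Gamma=1,\qquad\|v-Jv\|_\Gamma\to0 .$$

By the Arzelà–Ascoli theorem, we may assume that $Ev\to\hat v$ uniformly. Lemma 3.5 gives

$$\hat v=\sum_i\chi_iq_i^*\ \text{ on }\Gamma,\qquad\hat v=0\ \text{ on }\partial\Omega .$$

Suppose that $\hat v\not\equiv0$ on $\Gamma$. After a change of sign, $M=\max_\Gamma\hat v>0$. Testing (3.14) with $(q_i^*-M)_+$ shows that $q_i^*\le M$ for every $i$.

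Among the points of $\Gamma$ where $\hat v=M$, choose $x$ with the largest first coordinate. Then $x\in\Omega$. For some $i$, we have $\chi_i(x)>0$ and $q_i^*(x)=M$, and in particular $x\in\Omega_i\setminus Z$. The strong maximum principle [14, Theorem 8.19] and connectedness give $q_i^*\equiv M$. Hence $\hat v=M$ on $\Gamma_i$.

It follows that $\Gamma_i$ does not meet $\partial\Omega$. Since $\partial\Omega_i$ is connected, $\Gamma_i=\partial\Omega_i$. But this set contains a point with a larger first coordinate than the interior point $x$, a contradiction.

Thus $\hat v=0$ on $\Gamma$, and every $q_i^*$ vanishes. By (3.4) and (3.2), $\|Jv\|_\Gamma\to0$. This contradicts $\|v\|_\Gamma=1$ and proves (3.16).

Finally, if $v=Jv$, then (3.16) gives $v=0$ on $\Gamma$, so $Jv=0$ and $v=0$. □

**THEOREM 3.7.** *In the setting of Section 2, assume (H1)–(H3). For every $0<c<1$, there is $r_c>0$ with the following property. If $0<h\le r_c$, $0\le\varepsilon\le r_c$, and $u\in V_h^g$ satisfies $\|u-u_h^*\|_\Gamma\le r_c$, then $\Phi(u)$ is defined and*

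$$\|\Phi(u)-u_h^*\|_\Gamma\le c\,\|u-u_h^*\|_\Gamma. \tag{3.17}$$

*For the iterates starting from such a guess $u^{(0)}$, the local solutions converge on the whole subdomains, including near $Z$:*

$$\sum_i\int_{\Omega_i}Q_{\nabla u_h^*}\big(\nabla w_i(u^{(k)})-\nabla u_h^*\big)\le Cc^{2k}\|u^{(0)}-u_h^*\|_\Gamma^2, \tag{3.18}$$

*with $C$ independent of $h$, $\varepsilon$ and $k$.*

*Moreover, there is $r_c'>0$ such that $u^{(0)}=\mathcal S(u)$ is such a guess whenever $u\in V_h^g$ and $h,\varepsilon,\|\nabla(u-u^*)\|_{L^p}\le r_c'$.*

*Proof.* Lemma 3.6 shows that $\Phi(u)$ is defined. If $\|e\|_\Gamma=0$, then (2.8) gives $\Phi(u)=u_h^*$.

Suppose that (3.17) fails along a sequence with $h+\varepsilon+\|e\|_\Gamma\to0$. Put $v=e/\|e\|_\Gamma$, and extract a subsequence along which $Ev$ converges uniformly. By Lemma 3.5, the functions $H_i^{A_i}v$ and $H_i^{\bar A_i}v$ are locally bounded in $\|\cdot\|_{1,\gamma}$ on $O_i$ and have the same limit. Equations (3.4) and (3.2) give $\|(\bar J-J)v\|_\Gamma\to0$. By (2.8) and (3.16),

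$$\frac{\|\Phi(u)-u_h^*\|_\Gamma}{\|e\|_\Gamma}\le C\|(\bar J-J)v\|_\Gamma\longrightarrow0 .$$

This contradiction proves (3.17). Iterating it and using (3.12) gives (3.18). The last assertion follows from Lemma 3.4(c) and the convergence $u_h^*\to u^*$ in $W^{1,p}$. □

**Remark 1.** For nested meshes and $g=0$, the solution on one sufficiently fine fixed mesh, followed by one Schwarz sweep, is therefore a valid initial guess on all finer meshes.

**Remark 2.** Admissibility is unaffected if $A_i$ is replaced by an arbitrary positive definite symmetric field on neighborhoods that shrink to $Z$. After decreasing $r_c$, the theorem thus allows any such modification of the Jacobian within distance $r_c$ of $Z$.

For critical points of power type, the compactness argument for $\bar J-J$ can be replaced by an estimate.

**THEOREM 3.8.** *In the setting of Section 2, let $a_\varepsilon$ be given by (2.2). Assume that $u^*\in C^{1,\gamma}(\bar\Omega)$, and that $Z=\{x\in\bar\Omega:\nabla u^*(x)=0\}$ is finite and disjoint from $\Gamma$. Assume that, near each $z\in Z$, $|\nabla u^*(x)|$ is comparable to $|x-z|^{m_z}$ for some $m_z>0$. Then there are $\sigma,r,C>0$ such that, for $u\in V_h^g$,*

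$$\|\Phi(u)-u_h^*\|_\Gamma\le C\big(h+\varepsilon+\|u-u_h^*\|_\Gamma\big)^\sigma\,\|u-u_h^*\|_\Gamma \tag{3.19}$$

*whenever the quantity in parentheses is at most $r$.*

*Proof.* Hypothesis (H3) holds by case 3 of Lemma 3.2. Put $t=h+\varepsilon+\|e\|_\Gamma$. It suffices to prove (3.19) along an arbitrary sequence with $t\to0$ and $\|e\|_\Gamma>0$, with an exponent independent of the sequence. The letter $s$ denotes such positive exponents, which may change from line to line.

*Step 1: an integral estimate.* We have $\|\nabla(u^*-I_hu^*)\|_{L^\infty}\le Ch^\gamma$ and

$$|a_\varepsilon(\xi)-a_0(\xi)|\le C\varepsilon^{\min(1,p-1)}(1+|\xi|)^{p-1}.$$

Use (2.7) with $v=I_hu^*$, together with (3.12) and (2.5). For both $w=u_h^*$ and $w=w_i(u)$, this gives

$$\|\nabla(w-I_hu^*)\|_{L^p(\Omega_i)}\le Ct^{s}. \tag{3.20}$$

*Step 2: the coefficients outside small balls.* We show that, for a sufficiently small fixed $\theta>0$ and $\delta=t^\theta$, both $B=A_i$ and $B=\bar A_i$ satisfy

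$$|B-A^*|\le Ct^s|A^*|\quad\text{on }\Omega_i^\delta=\{x\in\Omega_i:\operatorname{dist}(x,Z)\ge\delta\}. \tag{3.21}$$

Outside a fixed neighborhood of $Z$, this follows from Lemma 3.4, (3.20) and (3.3).

Let $x_0\in\Omega_i^\delta$ be near $Z$, and put $m=|\nabla u^*(x_0)|$. Then $\delta^M\le m\le1$ for a fixed $M$. Define $R$ by $R^\gamma=\delta^{Mp+1}$, and put

$$v=\frac{w-I_hu^*}m,\qquad b(x,\xi)=a_{\varepsilon/m}\Big(\frac{\nabla I_hu^*(x)}m+\xi\Big)-m^{1-p}F(x).$$

The function $v$ vanishes on $\partial\Omega_i\cap B_R(x_0)$, which lies in $\partial\Omega$. It solves the discrete equation associated with $b$, since $a_\varepsilon(m\xi)=m^{p-1}a_{\varepsilon/m}(\xi)$.

For small $\theta$, (3.20) shows that $h/R$, $\varepsilon/m$, $h^\gamma/m$ and $\langle|\nabla v|^p\rangle_{\Omega_i\cap B_R(x_0)}$ are all $O(t^s)$. Since $R^\gamma\le\delta m^p$, the field $\nabla I_hu^*/m$ is close to a unit vector on this ball. For the same reason, (3.5) and (3.6) hold with $\alpha=\gamma$ and with $L$ independent of $t$ and $x_0$. Lemma 3.3 gives

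$$|\nabla w(x_0)-\nabla u^*(x_0)|\le Ct^sm .$$

The identity $a_\varepsilon'(m\xi)=m^{p-2}a'_{\varepsilon/m}(\xi)$ now proves (3.21).

*Step 3: the energy inside the balls.* Let $q=H_i^B(e/\|e\|_\Gamma)$, and let $z\in Z\cap\bar\Omega_i$. Put

$$\mathcal E(\rho)=\int_{\Omega_i\cap B_\rho(z)}B\nabla q\cdot\nabla q .$$

For $2\delta\le\rho\le\rho_0$, with $\rho_0$ small and fixed, take $\mathcal A_\rho$, $\zeta_\rho$ and $c_\rho$ as in Lemma 3.2, with $q$ in place of $v$. The function

$$\psi_\rho=I_h\big(\zeta_\rho(q-c_\rho)\big)\in V_h^0(\Omega_i)$$

equals $q-c_\rho$ on $B_{\rho/2}(z)$ and vanishes outside $B_{4\rho}(z)$, because $h/\delta\to0$. By (3.21), $B$ is comparable on $\mathcal A_\rho$ to a multiple of the identity. The Poincaré or Friedrichs inequality and the scaled form of (3.1) give

$$\int_{\mathcal A_\rho}B\nabla\psi_\rho\cdot\nabla\psi_\rho\le C\big(\mathcal E(4\rho)-\mathcal E(\rho/2)\big).$$

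Testing the equation for $q$ with $\psi_\rho$ yields $\mathcal E(\rho/2)\le C(\mathcal E(4\rho)-\mathcal E(\rho/2))$. Following Widman's hole-filling argument [25], we rewrite this as

$$\mathcal E(\rho/2)\le\frac C{C+1}\,\mathcal E(4\rho).$$

Iteration and (3.15) give $\mathcal E(8\delta)\le Ct^s$.

Let $\psi$ be the sum of the functions $\psi_{2\delta}$ over $z\in Z\cap\bar\Omega_i$. Its $B$-energy is $O(t^s)$, and $\nabla(q-\psi)=0$ outside $\Omega_i^\delta$.

*Step 4: comparison.* Write $(q,\psi)$ for the functions associated with $A_i$, and $(\bar q,\bar\psi)$ for those associated with $\bar A_i$. Let $\|\cdot\|_*$ be the $A^*$-energy seminorm on $\Omega_i^\delta$. The function

$$\phi=(q-\psi)-(\bar q-\bar\psi)$$

belongs to $V_h^0(\Omega_i)$, and its gradient vanishes outside $\Omega_i^\delta$. The two linear equations, (3.21) and (3.15) give

$$\int_{\Omega_i^\delta}A^*\nabla(q-\bar q)\cdot\nabla\phi=\int_{\Omega_i^\delta}\big((A^*-A_i)\nabla q-(A^*-\bar A_i)\nabla\bar q\big)\cdot\nabla\phi\le Ct^s\|\phi\|_* .$$

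Therefore $\|\phi\|_*\le Ct^s+\|\psi\|_*+\|\bar\psi\|_*$, and $\|q-\bar q\|_*\le Ct^s$.

As in Lemma 3.5, $q-\bar q$ is then $O(t^s)$ in $H^1$ and bounded in $\|\cdot\|_{1,\gamma}$, locally on $O_i$. By (3.3) and $h\le t$, it is $O(t^\sigma)$ in $\|\cdot\|_{1,\beta,U_i}$ for some $\sigma>0$. Equations (3.2), (3.16) and (2.8) complete the proof. □

**COROLLARY 3.9.** *Under the assumptions of Theorem 3.8, there is $r>0$ such that the following holds for every fixed $M>0$. If $0\le\varepsilon\le h\le r$ and $\|u^{(0)}-u_h^*\|_\Gamma\le r$, then RASPEN reaches $\|u^{(k)}-u_h^*\|_\Gamma\le h^M$ in $O(\log\log(1/h))$ steps.*

*Proof.* While the error exceeds $h$, (3.19) gives convergence of order $1+\sigma$. Afterwards, each step multiplies the error by at most $C(3h)^\sigma$, so a bounded number of further steps suffices. □

**Discussion.** These results count outer iterations. The local problems that contain points of $Z$ remain degenerate, and we have not estimated the cost of solving them. The constants are not explicit, and they depend on the law, the solution and the decomposition. The criteria of Lemma 3.2 do not cover critical hypersurfaces. In three dimensions with $g=0$, the edges of $\Omega$ belong to $Z$, so (H2) excludes skeletons that meet them.

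## 4. Illustrations.

### 4.1. Test Models.

**The planar $p$-Laplacian.** Take (2.2) with $d=2$ and $g=0$. Interior regularity [7, 23] and odd reflection show that $u^*$ is locally $C^{1,\gamma}$ in $\bar\Omega$ away from the vertices. One-dimensional barriers give $|u^*|\le C\operatorname{dist}(\cdot,\partial\Omega)$, so the interior gradient estimate bounds $\nabla u^*$. Let $Z$ consist of the vertices and the zeros of $\nabla u^*$. By Lemma 3.2, Theorem 3.7 applies for every $1<p<\infty$ as soon as $Z$ is finite and avoids the skeleton.

For $f=1$ on a square, $Z$ can be determined. The boundary point lemma [24] excludes zeros of the gradient on the open edges. The function $(u^*)^{(p-1)/p}$ is concave, by [20] and approximation of the square by smooth convex domains. The interior critical points therefore form the convex set of maximum points. This set has empty interior because $f\neq0$, and it is invariant under a quarter turn. It is thus the center. For this problem, (H1)–(H3) hold for every $p$ provided that the skeleton misses the center and the four vertices.

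**The radial benchmark.** In any dimension, $u^*(x)=-|x-z|^{p/(p-1)}$ solves the $p$-Laplace equation with a positive constant source. If $z\in\Omega\setminus\Gamma$, then Theorem 3.8 and Corollary 3.9 apply with $m_z=1/(p-1)$.

**Forchheimer flow.** For a positive permeability $\lambda\in C^2(\bar\Omega)$ and $\varrho>0$, the multidimensional version of the law used in [10, 12] is

$$a(x,\xi)=\frac{2\lambda(x)\xi}{1+\sqrt{1+4\varrho\lambda(x)|\xi|}} .$$

It satisfies (A1) and (A2) with $p=3/2$ and $\kappa_\varepsilon=1$. The field $A^*$ is bounded even if $\nabla u^*$ is not. Theorem 3.7 therefore applies whenever (H1) and (H2) hold with a set of zero capacity.

### 4.2. Comparison with Newton's Method.

Without preconditioning, the unregularized iteration fails near a critical point even for guesses that are close to $u^*$ in $W^{1,\infty}$.

**PROPOSITION 4.1.** *Take (2.2) with $\varepsilon=0$ and $p\ne2$, and assume (H1)–(H3). Let $z\in\Omega$ be a critical point of $u^*$, with $f$ continuous at $z$ and $f(z)\ne0$. For every $\delta>0$, there are $c_0>0$ and a function $u^0$ with $\|u^0-u^*\|_{W^{1,\infty}}\le\delta$ that have the following property.*

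*Fix a sufficiently small $h$. Let the initial guess tend to $I_hu^0$ in $V_h^g$, through guesses for which the Newton iterates $u_N^{(k)}$ for (2.6) considered below are defined.*

1. *If $p>2$, the first undamped iterate tends to infinity.*
2. *If $p<2$, then $\liminf\|\nabla(u_N^{(k)}-u_h^*)\|_{L^p}\ge c_0$ for every fixed $k$ and any step lengths in $[0,1]$.*

*In contrast, for each $c\in(0,1)$ and all sufficiently small $h$, RASPEN satisfies (3.17) at every step from all guesses sufficiently close to $I_hu^0$.*

*Proof.* Let $\zeta$ be a standard cutoff, equal to one on $B_{2\rho}(z)$ and supported in $B_{3\rho}(z)$. Put

$$u^0=u^*-\zeta\,(u^*-u^*(z)).$$

The gradient of $u^*$ is continuous in $\Omega$ [7, 23] and vanishes at $z$. For small $\rho$, we therefore have $\|u^0-u^*\|_{W^{1,\infty}}\le\delta$, and $u^0=u^*$ near $\bar U\cup\partial\Omega$. We may also assume that $f$ has a strict sign on $B_\rho(z)$. Lemma 3.4(a) gives $\|I_hu^0-u_h^*\|_\Gamma\to0$, so the last assertion follows from Theorem 3.7.

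For small $h$, $I_hu^0$ is constant on the elements that meet $B_\rho(z)$.

Let $p>2$, and let $\phi$ be a nodal basis function supported in $B_\rho(z)$. The corresponding row of the Jacobian tends to zero, while the residual entry tends to $-\int f\phi\neq0$. The Newton increment must tend to infinity.

Let $p<2$. Suppose that an iterate $v$ stays bounded and that $\nabla v\to0$ on $B_\rho(z)$. Testing the Newton equation with its increment $\phi$ gives

$$(p-1)\int_\Omega|\nabla v|^{p-2}|\nabla\phi|^2\le C\|\nabla\phi\|_{L^2}.$$

The weight is bounded below, so $\phi$ stays bounded. The weight tends to infinity on $B_\rho(z)$, so $\nabla\phi\to0$ there. The next iterate thus has the same two properties. By induction, $\nabla u_N^{(k)}\to0$ on $B_\rho(z)$ for every $k$. We may take $c_0=\frac12\|\nabla u^*\|_{L^p(B_\rho(z))}$, which is positive because $f\ne0$ on this ball. □

The proposition applies both to the square with $f=1$ and to the radial benchmark.

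## 5. Conclusion.

The skeleton determines where a problem has to be nondegenerate for RASPEN to converge fast. For scalar equations of $p$-Laplace type in the setting of Section 2, a removable critical set off the skeleton does not prevent local superlinear convergence, uniformly in the mesh size and the regularization. The reason is that the tangent and secant subdomain problems have the same limit, however different their coefficients are near that set. On the $p$-Laplace test models with $p\neq2$, this gives a proved advantage in outer convergence over Newton's method applied to the same unregularized discrete equations. Critical sets that meet the skeleton, Boolean weights at cross points, and the dependence on the number of subdomains remain to be studied.

## References.

[1] M. Avellaneda and F.-H. Lin. "Compactness methods in the theory of homogenization". In: *Comm. Pure Appl. Math.* 40 (1987), pp. 803–847.

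[2] A. Kh. Balci, L. Diening, and J. Storn. *Relaxed Kačanov scheme for the p-Laplacian with large p*. arXiv:2210.06402.

[3] K. Brenner. *Acceleration of Newton's method using nonlinear Jacobi preconditioning*. HAL hal-02428366, 2020.

[4] X.-C. Cai and D. E. Keyes. "Nonlinearly preconditioned inexact Newton algorithms". In: *SIAM J. Sci. Comput.* 24 (2002), pp. 183–200.

[5] F. Chaouqui, M. J. Gander, P. M. Kumbhar, and T. Vanzan. *Linear and nonlinear substructured Restricted Additive Schwarz iterations and preconditioning*. arXiv:2103.16999.

[6] G. G. De Diego, F. Garcia, G. Stadler, and K. Wang. *Transform before linearizing: robust Newton methods for singular p-Laplace and p-Stokes equations*. arXiv:2609.12241.

[7] E. DiBenedetto. "$C^{1+\alpha}$ local regularity of weak solutions of degenerate elliptic equations". In: *Nonlinear Anal.* 7 (1983), pp. 827–850.

[8] L. Diening and F. Ettwein. "Fractional estimates for non-differentiable elliptic systems with general growth". In: *Forum Math.* 20 (2008), pp. 523–556.

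[9] L. Diening, M. Fornasier, R. Tomasi, and M. Wank. "A relaxed Kačanov iteration for the p-Poisson problem". In: *Numer. Math.* 145 (2020), pp. 1–34.

[10] V. Dolean, M. J. Gander, W. Kheriji, F. Kwok, and R. Masson. "Nonlinear preconditioning: how to use a nonlinear Schwarz method to precondition Newton's method". In: *SIAM J. Sci. Comput.* 38 (2016), A3357–A3380.

[11] G. Dolzmann. "Optimal convergence for the finite element method in Campanato spaces". In: *Math. Comp.* 68 (1999), pp. 1397–1427.

[12] E. M. Ettaouchi, L. Giraud, C. Kruse, and N. Tardieu. *Convergence analysis of overlapping domain decomposition preconditioners for nonlinear problems*. Inria Research Report 9575, 2025.

[13] L. C. Evans. "Quasiconvexity and partial regularity in the calculus of variations". In: *Arch. Rational Mech. Anal.* 95 (1986), pp. 227–252.

[14] D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.

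[15] M. Hintermüller and M. Ulbrich. "A mesh-independence result for semismooth Newton methods". In: *Math. Program.* 101 (2004), pp. 151–184.

[16] Y.-J. Lee and J. Park. *On the linear convergence of additive Schwarz methods for the p-Laplacian*. arXiv:2210.09183.

[17] S. Loisel. *Efficient algorithms for solving the p-Laplacian in polynomial time*. arXiv:2007.15044.

[18] C. McCoid and M. J. Gander. "Cycles in Newton-Raphson preconditioned by Schwarz (ASPIN and its cousins)". In: *Domain Decomposition Methods in Science and Engineering XXVI*. Springer.

[19] H.-M. Nguyen and M. S. Vogelius. "A representation formula for the voltage perturbations caused by diametrically small conductivity inhomogeneities. Proof of uniform validity". In: *Ann. Inst. H. Poincaré Anal. Non Linéaire* 26 (2009), pp. 2283–2315.

[20] S. Sakaguchi. "Concavity properties of solutions to some degenerate quasilinear elliptic Dirichlet problems". In: *Ann. Scuola Norm. Sup. Pisa Cl. Sci.* 14 (1987), pp. 403–421.

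[21] L. R. Scott and S. Zhang. "Finite element interpolation of nonsmooth functions satisfying boundary conditions". In: *Math. Comp.* 54 (1990), pp. 483–493.

[22] L. Simon. "Schauder estimates by scaling". In: *Calc. Var. Partial Differential Equations* 5 (1997), pp. 391–407.

[23] P. Tolksdorf. "Regularity for a more general class of quasilinear elliptic equations". In: *J. Differential Equations* 51 (1984), pp. 126–150.

[24] J. L. Vázquez. "A strong maximum principle for some quasilinear elliptic equations". In: *Appl. Math. Optim.* 12 (1984), pp. 191–202.

[25] K.-O. Widman. "Hölder continuity of solutions of elliptic systems". In: *Manuscripta Math.* 5 (1971), pp. 299–308.
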